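\documentclass{article}
\usepackage[hmargin=1.2in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spann}{span}
\allowdisplaybreaks

\title{A Convex Hull Principle for Gradient-Free Optimization\\ in Infinite Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

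\begin{document}
\maketitle

\begin{abstract}
We determine how much a nonlinear model of the solution can help when a smooth convex functional on a Hilbert space is minimized from values and directional derivatives. The model is an arbitrary compact set, such as a class of neural networks, that is known to contain a minimizer. We prove that every randomized algorithm needs as many queries as the metric entropy of the \emph{absolutely convex hull} of the model, however few parameters the model has. We deduce that any rate up to $N^{-2}$ that is attainable on the model with $N$ queries is also attainable on its hull. At faster rates, the model can at best reduce the number of queries to its square root. Both limits are sharp. These statements hold up to factors that are polylogarithmic whenever the Kolmogorov widths of the model decay polynomially. For example, if a single ReLU neuron in $d\ge3$ variables is a minimizer, the optimal rate is $N^{-1-3/d}$, the same as for infinitely wide networks of bounded variation norm.
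\end{abstract}

\section{Introduction}

Optimization-based PDE solvers and many learning methods address a problem
\begin{equation}\label{eq:problem}
\min_{h\in\Hc}\risk(h),
\end{equation}
where $\Hc$ is a real separable Hilbert space and $\risk$ is convex with Lipschitz gradient. The gradient is often the solution of another variational problem, whereas a directional derivative $D\risk(h;v)$ is easy to evaluate.

There are two ways to proceed. The \emph{parametric} approach fixes a nonlinear family $\{h_\theta\}$ and searches over $\theta$. The \emph{functional} approach works in $\Hc$ and keeps the convexity of $\risk$. Peixoto, Csillag, da Costa and Saporito \cite{peixoto} advocate the latter. They give a method that uses only directional derivatives and converges at rate $O(N^{-1/2})$ under a source condition.

Their argument leaves open a natural objection. A good parametrization describes the solution with very few numbers. The resulting nonconvexity might be only a computational difficulty, and a clever search might need far fewer queries than any functional method.

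We show that this objection fails in the worst case, even if the model is exact and computation is free. Our main result is a lower bound for \emph{every} compact model $K\subset\Hc$, in terms of its convex hull. An accelerated functional method matches it at all polynomial rates up to $N^{-2}$.

\subsection{A motivating example: finding a single neuron}\label{sec:neuron}

Let $\Omega$ be the unit ball of $\R^d$, with $d\ge3$, and let $\Hc=L^2(\Omega)$. Suppose that $\risk$ is known to have a minimizer in
\begin{equation}\label{eq:neuron}
K=\{\mathbf x\mapsto(\mathbf a\cdot\mathbf x+b)_+ : \norm{\mathbf a}=1,\ |b|\le2\}.
\end{equation}
This family has $d$ parameters. For the particular risk $\frac12\norm{h-h^\star}^2$, directional derivatives are linear measurements of $h^\star$, and $2d+1$ generic ones determine it \cite{hunt}. One might therefore hope to minimize any smooth convex risk to accuracy $\varepsilon$ with $\mathrm{poly}(d)\log(1/\varepsilon)$ queries.

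The true number is $\varepsilon^{-d/(d+3)}$, up to logarithms. This many queries also suffice if we know only that a minimizer lies in the absolutely convex hull of $K$, which contains networks of every width.

\subsection{Background: the complexity of gradient-free methods}

Random gradient-free methods and their accelerated and non-Euclidean versions are studied in \cite{nesterov,duchi,gorbunov}. Matching lower bounds for exact oracles are recent. Kerger \cite{kerger} and Zhang et al.\ \cite{zhang} treat Lipschitz functions on a ball. The closest result to ours is due to Dorn et al.\ \cite{dorn}. They prove that $\Omega(d\min\{d,R/\sqrt\varepsilon\})$ values are needed for $1$-smooth convex functions with a minimizer in a $d$-dimensional ball of radius $R$, and they transfer this bound to convex sets having a linear image that contains such a ball. For full subgradients, Bullins et al.\ \cite{bullins} bound the complexity over general convex sets by fat-shattering dimensions.

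All these results localize the minimizer in a convex set. A nonconvex model raises three issues.
\begin{enumerate}[label=(\roman*)]
\item A linear image of a Lipschitz family with $p$ parameters contains no ball of dimension above $p$. Transferring the bound of \cite{dorn} thus gives at most order $p^2$ queries.
\item A minimizer can be named to accuracy $\varepsilon$ with $O(p\log(1/\varepsilon))$ bits. Counting possible answers cannot give a lower bound polynomial in $1/\varepsilon$.
\item A general model comes with no basis or proximal function on which to build a matching algorithm.
\end{enumerate}

For (i) and (ii), we hide the minimizer at the tip of a spike attached to a known convex set. The algorithm can find the tip only by learning about many candidate tips at once. A change of Euclidean structure shows that either this construction succeeds, or the model is close to the sum of a low-dimensional subspace and a set of small Gaussian width. This last property passes to convex hulls, and it supplies the geometry required in (iii).

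\paragraph{Notation} We write $\aco K$ for the closed convex hull of $K\cup(-K)$, and $P_A$ for the metric projection onto a closed convex set $A$. A compact set $A$ in a Euclidean space has support function $\sigma_A(u)=\max_{x\in A}\ip{u,x}$ and Gaussian width $w(A)=\E\sigma_A(Z)$, where $Z$ is standard Gaussian. The entropy number $e_n(A)$ is the infimum of the $r$ for which $2^n$ balls of radius $r$ cover $A$. The Kolmogorov width is $d_n(A)=\inf_{\dim V\le n}\max_{x\in A}\dist(x,V)$. The letters $C,c$ denote positive absolute constants that may change between lines. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log N$ and constants depending on the model.

\section{The convex hull principle}

Let $K$ be a nonempty compact subset of the unit ball of $\Hc$. A risk is \emph{admissible} for $K$ if it is convex, has a $1$-Lipschitz gradient, and has a global minimizer in $K$. Other radii and Lipschitz constants follow by scaling.

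A query is any pair $(h,v)\in\Hc^2$, and its answer is $(\risk(h),D\risk(h;v))$, given exactly. An algorithm chooses its queries and its output $\hat h\in\Hc$ as Borel functions of a random seed and the previous answers. The minimax error of algorithms with at most $N$ queries is
\[
\err_N(K)=\inf_{\text{algorithms}}\ \sup_{\risk\text{ admissible}}\ \E\risk(\hat h)-\min\risk .
\]
For $\delta\in(0,1]$, let $D(\delta)$ be the least positive integer such that some subspace of at most that dimension lies within $\delta$ of every point of $K$. All logarithmic factors will be powers of
\[
\ell(N,\delta)=C_0+\log\bigl(ND(\delta)/\delta\bigr),
\]
where $C_0$ is a sufficiently large absolute constant.

We call $K$ \emph{$(n,\delta)$-thin} if there are a subspace $V$ and a finite set $F=-F\subset V^\perp$ with
\[
\dim V\le n,\qquad w(F)\le\delta\sqrt n,\qquad \dist(P_{V^\perp}x,\conv F)\le\delta\quad\text{for all }x\in K.
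\]
This property is preserved when $n$ or $\delta$ increases. The same $V$ and $F$ work for $\aco K$. Our main theorem says that thinness is the only possible reason for a model to be easy.

\begin{theorem}\label{thm:structure}
Let $N\ge1$, $\delta\in(0,1]$ and $\ell=\ell(N,\delta)$. Suppose that
\begin{equation}\label{eq:hyp}
\err_N(K)\le\delta^2\qquad\text{or}\qquad e_N(\aco K)\le\delta .
\end{equation}
Then $K$ is $(N\ell^8,\delta\ell^{22})$-thin.
\end{theorem}
\begin{proof}See Appendix~\ref{app:structure}.\end{proof}

\begin{corollary}\label{cor:lower}
If $\err_N(K)\le\delta^2$, then $e_{\lceil N\ell^{10}\rceil}(\aco K)\le\delta\ell^{23}$, where $\ell=\ell(N,\delta)$.
\end{corollary}
\begin{proof}
Take $V,F$ from Theorem~\ref{thm:structure} and put $n=N\ell^8$. The unit ball of $V$ is covered by $(3/\delta)^n$ balls of radius $\delta$. By Sudakov's inequality, $\conv F$ is covered by $e^{Cn}$ balls of radius $\delta\ell^{22}$. Hence $e^{Cn\ell}$ balls of radius $3\delta\ell^{22}$ cover $\aco K$.
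\end{proof}

We next give an algorithm that exploits thinness. Let $E_1,\dots,E_J$ be mutually orthogonal subspaces of finite dimensions $n_j$. Let $F_j\subset E_j$ be nonempty compact sets, and choose positive numbers $w_j\ge w(F_j)$. For a horizon $T$, define on $E_j$
\[
\Phi_j(\theta)=\E\,\sigma_{F_j}(\theta+\tau_jZ),\qquad \tau_j=8\min\{n_j+2,T\}\,w_j .
\]
Algorithm~\ref{alg} combines known ingredients: linear coupling \cite{allenzhu}, Gaussian smoothing of a support function \cite{abernethy}, and the Gaussian gradient estimator. The link between this estimator and Gaussian width goes back to Math\'e \cite{mathe}.

\begin{algorithm}[ht]
\caption{Accelerated functional descent with Gaussian potentials}\label{alg}
\begin{algorithmic}
\STATE $h_0\gets0$ and $\theta_{0,j}\gets0$ for $1\le j\le J$
\FOR{$1\le t\le T$}
\STATE $u_t\gets\sum_j\nabla\Phi_j(\theta_{t-1,j})$ and $x_t\gets\bigl((t-1)h_{t-1}+2u_t\bigr)/(t+1)$
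\STATE Sample independent standard Gaussian vectors $z_j\in E_j$
\STATE $\hat g_j\gets D\risk(x_t;z_j)\,z_j$ and $\theta_{t,j}\gets\theta_{t-1,j}-t\hat g_j$ for $1\le j\le J$
\STATE $h_t\gets x_t-\sum_j\hat g_j/(n_j+2)$
\ENDFOR
\STATE \textbf{Output:} $h_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
Let $\risk$ be convex with $1$-Lipschitz gradient and minimizer $h^\star$. Algorithm~\ref{alg} uses $JT$ directional derivatives and satisfies
\[
\E\risk(h_T)-\risk(h^\star)\le\dist\Bigl(h^\star,\sum_j\conv F_j\Bigr)^2+\frac{16}{T^2}\sum_j\min\{n_j+2,T\}\,w_j^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:algorithm}.\end{proof}

Clearly $\err_N(K)\le\err_N(\aco K)$. The convex hull principle is the following converse.

\begin{theorem}\label{thm:principle}
For every compact $K$ in the unit ball and every $N\ge1$, the following hold.
\begin{enumerate}[label=(\alph*)]
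\item With $\ell=\ell(N,1/N)$,
\[
\err_N(\aco K)\le\frac{\ell^C}{N^2}\Bigl(1+\max_{1\le k\le N}k^2\min\{\err_k(K),\,e_k(\aco K)^2\}\Bigr).
\]
\item If $\err_N(K)\le\delta^2$ and $\ell=\ell(N,\delta)$, then $\err_{\lceil N^2\ell^C\rceil}(\aco K)\le\delta^2\ell^C$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:principle}. Part (a) uses Algorithm~\ref{alg}, and part (b) uses a cutting-plane method.\end{proof}

\begin{corollary}\label{cor:rates}
Suppose that $d_n(K)=O(n^{-\gamma})$ for some $\gamma>0$, and let $0<s\le1$.
\begin{enumerate}[label=(\alph*)]
\item $\err_N(K)=\widetilde O(N^{-2s})$ if and only if $\err_N(\aco K)=\widetilde O(N^{-2s})$.
\item If $e_n(\aco K)\asymp n^{-s}$, then $\err_N(K')=\widetilde\Theta(N^{-2s})$ for every compact $K'$ with $K\subset K'\subset\aco K$.
\end{enumerate}
\end{corollary}
\begin{proof}
The width assumption gives $\ell(N,\delta)=O(\log(2N/\delta))$. Theorem~\ref{thm:principle}(a) then yields (a) and the upper bound in (b). For the lower bound, apply Corollary~\ref{cor:lower} with $\delta=\max\{\err_N(K)^{1/2},N^{-2s}\}$. It gives $\delta=\widetilde\Omega(N^{-s})$, so the first term is the maximum for large $N$.
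\end{proof}

Randomization is essential for these rates, as a resisting oracle in the style of \cite{nemirovski} shows.

\begin{proposition}\label{prop:det}
Every deterministic algorithm with $N$ queries has worst-case error at least $\frac12d_{2N+1}(K)^2$.
\end{proposition}
\begin{proof}
Put $r=d_{2N+1}(K)$, which we may assume positive, and answer $(r^2/2,0)$ to every query. The query points, directions and output span a space $V$ of dimension at most $2N+1$. Choose $x\in K$ with $\dist(x,V)\ge r$, and let $g$ be the unit vector along $P_{V^\perp}x$. The risk $\frac12(r-\ip{g,h})_+^2$ vanishes at $x$, agrees with all answers, and equals $r^2/2$ at the output.
\end{proof}

\begin{remark}
These results count queries and make no claim about running time. In particular, evaluating $\nabla\Phi_j$ involves linear maximization over $F_j$. The hard risks are neither quadratic nor strongly convex, and they may have further minimizers outside $K$. The lower bound therefore concerns the smooth convex class considered in \cite{peixoto}, and not any particular PDE residual. We have not optimized the powers of $\ell$.
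\end{remark}

\section{Using the principle to compute optimal rates}

We consider three models. The last shows that both parts of Theorem~\ref{thm:principle} are sharp.

\subsection{Case I: Shallow neural networks}

For the set \eqref{eq:neuron}, Siegel and Xu \cite{siegel} prove
\[
e_n(\aco K)\asymp n^{-\frac12-\frac3{2d}},\qquad d_n(K)=d_n(\aco K)\asymp n^{-\frac3{2d}}.
\]
After rescaling $K$ into the unit ball, Corollary~\ref{cor:rates} gives, for $d\ge3$,
\[
\err_N(K)=\widetilde\Theta(N^{-1-3/d}),\qquad \err_N(\aco K)=\widetilde\Theta(N^{-1-3/d}).
\]
This proves the claims in Section~\ref{sec:neuron}. By Proposition~\ref{prop:det}, no deterministic method improves on $N^{-3/d}$. The corresponding estimates in \cite{siegel} for the activation $(\cdot)_+^k$ give the randomized rate $N^{-1-(2k+1)/d}$ when $d\ge2k+1$.

The gradient of $\theta\mapsto\risk(h_\theta)$ for an architecture with $p$ parameters consists of $p$ directional derivatives of $\risk$. Hence $T$ steps of any first-order training procedure have worst-case error $\widetilde\Omega((pT)^{-1-3/d})$, even when one neuron is an exact minimizer.

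Isomorphisms change entropy numbers and widths only by constants. The same rates therefore hold in the Sobolev space $H^2(\Omega)$ for the model formed by the solutions of $-\Delta u=f$, $u|_{\partial\Omega}=0$, with $f\in K$.

\subsection{Case II: A source condition}

Let $(\psi_i)$ be an orthonormal basis. The source condition of \cite{peixoto} places a minimizer in a multiple of
\[
K=\Bigl\{h:\sum_i\ip{h,\psi_i}^2/t_i\le1\Bigr\},
\]
where the $t_i$ are the tail probabilities of their random dimension. Suppose its mean $\bar t=\sum_it_i$ is finite. Every coordinate projection of $K$ has Gaussian width at most $\bar t^{1/2}$. Applying Theorem~\ref{thm:algorithm} with one block, whose dimension tends to infinity, gives $\err_N(K)\le16\bar t/N$.

\subsection{Case III: A single basis function}

For $s>1/2$, let $K_s=\{0\}\cup\{\pm i^{1/2-s}\psi_i:i\ge1\}$. Then $d_n(K_s)\le n^{1/2-s}$ and $e_n(\aco K_s)\asymp n^{-s}$ \cite{carl}. When $s\le1$, both $K_s$ and its hull have rate $\widetilde\Theta(N^{-2s})$. The rates separate as soon as $s>1$.

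\begin{proposition}\label{prop:sharp}
For $s>1$, we have $\err_N(K_s)=O(N^{-2s}\log N)$ and $\err_N(\aco K_s)=\Omega(N^{-1-s})$.
\end{proposition}
\begin{proof}
Let $T=\lfloor N/4\rfloor$. Evaluate $\risk$ at the $2T$ points of $K_s$ with $i\le T$. Run Algorithm~\ref{alg} for $T$ steps with the single block $F=\{\pm i^{1/2-s}\psi_i:T<i\le N^2\}$, evaluate its output, and return the best evaluated point. We have $w(F)^2\le CT^{1-2s}\log N$, and the omitted points have norm at most $N^{-s}$. Theorem~\ref{thm:algorithm} gives the first bound.

The hull contains a $d$-dimensional ball of radius $R=d^{-s}$. By \cite[Theorem~2.1]{dorn}, for $d\ge6$ at least $d^2/4096$ values are needed to reach error $R^2/d^2$ with probability $2/3$ on all $1$-smooth convex quadratics on $\R^d$ minimized in that ball. On a quadratic, three values simulate one of our queries. Taking $d=\lceil111\sqrt N\rceil$ and using Markov's inequality gives $\err_N(\aco K_s)\ge d^{-2s-2}/3$.
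\end{proof}

Thus Corollary~\ref{cor:rates} fails for every $s>1$. Moreover, accuracy $\varepsilon$ costs at most about $\varepsilon^{-1/(2s)}$ queries on $K_s$, and at least order $\varepsilon^{-1/(1+s)}$ on its hull. The ratio of the exponents tends to $2$, so the square in Theorem~\ref{thm:principle}(b) cannot be replaced by a smaller power.

\section{Conclusion}

For smooth convex risks, a nonlinear model and its convex hull have the same optimal polynomial rate up to the threshold $N^{-2}$. In this range, which includes shallow ReLU networks in three or more variables, the functional approach is optimal up to logarithms among all algorithms. Beyond the threshold, the saving is at most quadratic. The exact rate for a general model in that faster range is not determined here.

\appendix
\section{Proofs of selected results}

We use the following published facts. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.
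\begin{enumerate}[label=(F\arabic*)]
\item \emph{Gaussian concentration and comparison} \cite{pisier}. If $A$ lies in the centered ball of radius $\rho$, then $\sigma_A(Z)-w(A)$ is subgaussian with variance proxy $\rho^2$. Hence a union of $m$ such sets has width at most their largest width plus $\rho\sqrt{2\log m}$. Linear contractions do not increase $w$.
\item \emph{Sudakov's and Dudley's inequalities} \cite{pisier}. If $\mathcal N(t)$ is the covering number of $A$ at radius $t$, then $c\sup_tt\sqrt{\log\mathcal N(t)}\le w(A)\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$.
\item \emph{Duality of entropy} \cite{ams}. If $A\subset\R^D$ is compact, convex and symmetric, and $e_N(A)\le\delta$, then the unit ball has a $C\delta$-net of size $2^{CN}$ for the seminorm $\sigma_A$.
\item \emph{Transportation inequality} \cite{talagrand}. If $X$ is a standard Gaussian vector and $Y$ is a random variable, there is a standard Gaussian $X'$, independent of $Y$, with $\E\norm{X-X'}^2\le2I(X;Y)$. This is the inequality $W_2^2\le2\,\mathrm{KL}$ applied to the conditional law of $X$ given $Y$, on an enlarged probability space.
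\item \emph{Gr\"unbaum's inequality} \cite{lovasz}. Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.
\end{enumerate}
For compact $A$, let $x_A(z)$ be a maximizer of $\ip{z,\cdot}$ on $A$; it is unique for almost every $z$. The convex function $\Phi(\theta)=\E\sigma_A(\theta+\tau Z)$ is smooth, and Gaussian integration by parts gives
\begin{equation}\label{eq:hessian}
\nabla\Phi(\theta)=\E x_A(\theta+\tau Z),\qquad \nabla^2\Phi(\theta)=\tau^{-1}\E[x_A(\theta+\tau Z)Z^\top].
\end{equation}
Thus $\tr\nabla^2\Phi\le w(A)/\tau$. In particular, $M_A=\E[x_A(Z)Z^\top]$ is symmetric and positive semidefinite, with trace $w(A)$. Subtracting a point of $A$ from $x_A(Z)$ and using Bessel's inequality gives $\norm{M_A}_F\le\diam A$.

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

Hypothesis \eqref{eq:hyp} passes to subsets of $K$ and to its images under linear contractions $\Gamma$. Indeed, if $\risk$ is admissible for $\Gamma K$, then $\risk\circ\Gamma$ is admissible for $K$, and a query to $\risk\circ\Gamma$ is one query to $\risk$.

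Until the last paragraph of the proof, we replace $K$ by its projection onto a subspace defining $D=D(\delta)$, identified with $\R^D$. A quantity is $o(1)$ if it tends to zero as $\ell\to\infty$, uniformly in all other parameters. Such quantities can be made as small as needed by the choice of $C_0$. Put
\[
\rho=\delta\sqrt N\,\ell^2,\qquad \omega_0=\delta\sqrt N\,\ell^{21},\qquad n_0=N\ell^6 .
\]
We first reduce the radius of $K$. The testing argument follows the method of \cite{arias}.

\begin{lemma}\label{lem:radius}
Some subspace $V_1$ of dimension at most $N\ell^2$ lies within $\rho$ of every point of $K$.
\end{lemma}
\begin{proof}
Let $n=\lceil N\ell^2\rceil$ and $r=d_{n-1}(K)$. It suffices to prove $r\le C\delta\sqrt n$, so assume $r>0$. Choose $x_1,\dots,x_n\in K$ spanning a parallelepiped of maximal volume. By maximality, each $x_i$ is at distance at least $r$ from the span of the others. The biorthogonal vectors $\varphi_i$ in their span therefore satisfy $\norm{\varphi_i}\le1/r$.

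Suppose first that $e_N(\aco K)\le\delta$. The set $\aco\{x_i\}$ has $n$-dimensional volume at least $(2r)^n/n!$ and at most $2^N(C\delta/\sqrt n)^n$. This proves the claim.

Otherwise, take an algorithm with worst-case error at most $2\delta^2$. Set $b=2\sqrt{\log n}$, $M=10\sqrt n/r$ and $\Sigma=\conv\{x_i\}$. For $\theta\in\R^n$, let $g_\theta=\sum_i\theta_i\varphi_i$ and
\[
\risk_\theta(h)=\tfrac14M^{-2}(2b-\ip{g_\theta,h})_+^2+\tfrac14\dist(h,\Sigma)^2 .
\]
Under $\Prob_0$, let $\theta=\zeta$ be standard Gaussian. Under $\Prob_j$, let $\theta=\zeta+3b\mathbf e_j$. With probability at least $15/16-o(1)$, we have $\max_i|\zeta_i|\le b$ and $\norm{g_\zeta}\le4\sqrt n/r$. On this event, under $\Prob_j$, we have $\norm{g_\theta}\le M$, and $\risk_\theta$ is admissible and vanishes at $x_j$.

Write $P_\Sigma\hat h=\sum_ip_ix_i$. On the same event, $\risk_\theta(\hat h)\le b^2/(64M^2)$ implies
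\[
3b/2\le\ip{g_\theta,P_\Sigma\hat h}\le b+3bp_j,
\]
and hence $p_j\ge1/6$. At most six indices have this property.

Each answer is determined by two linear measurements of $\theta$. By Gram--Schmidt, we may regard the run as making at most $2N$ measurements along adaptively chosen orthonormal vectors $a_k$. The chain rule for the laws of the seed and these measurements gives
\[
\frac1n\sum_j\mathrm{KL}(\Prob_0\|\Prob_j)=\frac{9b^2}{2n}\,\E_0\sum_{j,k}\ip{a_k,\mathbf e_j}^2\le\frac{9b^2N}{n}=o(1).
\]
Pinsker's inequality yields $n^{-1}\sum_j\Prob_j(p_j\ge1/6)\le6/n+o(1)=o(1)$. For uniform $j$, then, with probability at least $1/2$ the risk is admissible and the error exceeds $b^2/(64M^2)$. Thus $2\delta^2\ge b^2/(128M^2)$, which gives $r\le C\delta\sqrt n$.
\end{proof}

Given a compact convex set $W$, say that a list $\mathbf u=(u_1,\dots,u_{N+1})$ of vectors \emph{exposes} $x$ if $\ip{u_i,x}>\sigma_W(u_i)$ for some $i$. The next lemma contains the spike construction.

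\begin{lemma}\label{lem:channel}
There is an absolute constant $C_1$ with the following property. Let $K'$ be a compact subset of the unit ball of $\R^D$ satisfying \eqref{eq:hyp}, and let $W\subset\aco K'$ be nonempty, compact and convex. There is a randomized map from unit vectors $g$ to lists $\mathbf u$ such that:
\begin{enumerate}[label=(\roman*)]
\item $I(g;\mathbf u)\le CN\ell$ for every distribution of $g$;
\item for fixed $g$ and $x\in K'$ with $\ip{g,x}\ge\sigma_W(g)+C_1\delta$, the list exposes $x$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $e_N(\aco K')\le\delta$. By (F3), we can round $g$ to one of $2^{CN}$ vectors $u$ with $\sigma_{\aco K'}(g-u)\le C\delta$. Then $\ip{u,x}-\sigma_W(u)\ge(C_1-2C)\delta>0$, so the list $(u,\dots,u)$ works.

Otherwise, take an algorithm with worst-case error at most $2\delta^2$. Put $\gamma=C_1\delta$. We may assume $\gamma\le2$, since otherwise (ii) is vacuous. Let $\zeta\sim N(0,\delta^2I/(D+1))$ in $\R^{D+1}$, and define
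\[
\theta=(\sigma_W(g)+\gamma/2,\,-g)+\zeta,\qquad a(y)=\ip{\theta,(1,y)},
\]
\[
\risk_0(y)=\frac{a(y)_+^2+\dist(y,W)^2}{10},\qquad
\risk_x(y)=\frac{a(y)_+^2+\dist(y,\conv(W\cup\{x\}))^2}{10}.
\]
Run the algorithm on $\risk_0$, which need not be admissible. Let $y_1,\dots,y_N$ be its query points and $y_{N+1}$ its output. Set $u_i=y_i-P_Wy_i$.

Given the seed, the run is determined by at most $2N$ measurements of $\theta$ along adaptively chosen orthonormal vectors. Given $g$ and the past, each is Gaussian with variance $\delta^2/(D+1)$ and mean in $[-3,3]$. It therefore carries at most $\frac12\log(1+9(D+1)/\delta^2)\le C\ell$ nats about $g$. The chain rule proves (i).

Now fix $g,x$ as in (ii), and condition on a value of $\zeta$ with $\norm\zeta\le\gamma/8$. Such values have probability at least $1-64/C_1^2$. The affine function $a$ is then $2$-Lipschitz, $a(x)\le0$, and $a\ge\gamma/4$ on $W$. Hence $\risk_x$ is admissible and vanishes at $x$, whereas
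\[
\risk_0\ge\tfrac1{10}\min_{t\ge0}\bigl[(\gamma/4-2t)_+^2+t^2\bigr]=\gamma^2/800 .
\]
If $x$ is not exposed, then $\ip{u_i,x}\le\sigma_W(u_i)=\ip{u_i,P_Wy_i}$ for all $i$. Thus $P_Wy_i$ is also the projection of $y_i$ onto $\conv(W\cup\{x\})$. The two risks have the same value and gradient at every $y_i$, so the run on $\risk_x$ is identical and has error at least $\gamma^2/800$. By Markov's inequality, this has probability at most $1600/C_1^2$. Any $C_1\ge80$ gives (ii).
\end{proof}

The third lemma is purely geometric. It produces either a thin decomposition, or a family of clusters whose widths are spread over many directions.

\begin{lemma}\label{lem:position}
Let $K_0\subset\R^D$ be finite and contained in the centered ball of radius $\rho$. One of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item There are a subspace $V_2$ of dimension at most $Cn_0\ell$ and a set $F\subset K_0$ such that $P_{V_2^\perp}F$ is a $C\delta\ell^{21}$-net of $P_{V_2^\perp}K_0$ and has Gaussian width at most $C\omega_0\ell$.
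\item There are a contraction $\Gamma$, an orthogonal projection $P$, numbers $\omega\ge\omega_0/2$ and $\kappa\in[\ell,N]$, and a distribution $\nu$ on at most $D^2+1$ subsets $S\subset\Gamma K_0$ such that
\begin{equation}\label{eq:flat}
\norm{P(\E_\nu M_S)P}_F^2\le C\ell^2\omega^2/n_0,
\end{equation}
and each of these subsets satisfies
\begin{equation}\label{eq:cluster}
w(S)\le2\omega,\quad \tr(PM_S)\ge\frac\omega8,\quad \log|S|\le2\kappa,\quad \diam S\le r:=\frac{4\omega^2}{\omega_0\sqrt\kappa}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $|K_0|\ge2$, as otherwise (A) holds. A \emph{cluster} is a set $S$ with $2\le|S|\le e^N$. Put
\[
Q(S)=\frac{w(S)^2}{\diam(S)\sqrt{\log|S|}},\qquad \Psi(\Gamma)=\max\{Q(S):S\subset\Gamma K_0\text{ is a cluster}\}.
\]
For any contraction $\Gamma$, these clusters satisfy
\begin{equation}\label{eq:crude}
w(S)\le\diam(S)\sqrt{2\log|S|}\le\omega_0\sqrt N,\qquad Q(S)\le\sqrt2\,w(S).
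\end{equation}
Choose an invertible contraction $\Gamma$ minimizing
\begin{equation}\label{eq:potential}
\log\max\{\Psi(\Gamma),\omega_0\}-n_0^{-1}\log|\det\Gamma| .
\end{equation}
A minimizer exists because this function is continuous and tends to infinity as $\det\Gamma\to0$. Comparison with the identity gives $-\log|\det\Gamma|\le n_0\ell$.

\emph{Suppose $\Psi(\Gamma)\le\omega_0$.} By (F2), a $t$-separated cluster in $\Gamma K_0$ of diameter at most $4t$ has $\log|S|\le C\omega_0^2/t^2$. Let $t_0=C'\omega_0/\sqrt N$, with $C'$ large. For $t\ge t_0$ this bound is less than $\log\lfloor e^N\rfloor$. Passing to subsets, we see that it then holds without the restriction $|S|\le e^N$.

The covering numbers of $\Gamma K_0$, with centers in the set, thus satisfy $\mathcal N(t)\le\mathcal N(2t)\exp(C\omega_0^2/t^2)$ for $t\ge t_0$. Iterating gives $\log\mathcal N(t)\le C\omega_0^2/t^2$. Let $\Gamma F$ be a smallest $t_0$-net. Dudley's inequality gives
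\[
w(\Gamma F)\le C\omega_0\log(2+\rho/t_0)\le C\omega_0\ell .
\]
Let $V_2$ be spanned by the right singular vectors of $\Gamma$ with singular value below $1/2$. The determinant bound gives $\dim V_2\le Cn_0\ell$. Since $\norm{P_{V_2^\perp}\Gamma^{-1}}\le2$, we obtain (A).

\emph{Suppose $\Psi(\Gamma)>\omega_0$.} Call a cluster \emph{active} if it attains $\Psi(\Gamma)$. For each active $S$, fix a pair realizing its diameter, and let $v_S$ be the unit vector along their difference. Let $A\succeq0$ have trace one, and replace $\Gamma$ by the contraction $(I-tA)\Gamma$ for small $t>0$.

At $t=0$, the derivative of $w((I-tA)S)$ is $-\tr(AM_S)$. The new diameter is at least the new distance between the fixed pair, whose logarithmic derivative is $-\ip{v_S,Av_S}$. Consequently
\[
\log Q((I-tA)S)\le\log Q(S)-t\tr(AC_S)+o(t),\qquad C_S=\frac{2M_S}{w(S)}-v_Sv_S^\top,
\]
where this remainder refers to $t\to0$. Minimality in \eqref{eq:potential} forces $\min_{S\text{ active}}\tr(AC_S)\le1/n_0$ for every such $A$. The minimax theorem gives a distribution $\nu_0$ on active clusters with $\E_{\nu_0}C_S\preceq I/n_0$. By Carath\'eodory's theorem, at most $D^2+1$ clusters are needed.

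The matrix $M=\E_{\nu_0}[M_S/w(S)]$ has trace one and satisfies $M\preceq\frac12\E_{\nu_0}[v_Sv_S^\top]+I/(2n_0)$. Let $P$ project onto its eigenspaces with eigenvalue at most $2/n_0$. The rank of $I-P$ is at most $n_0/2$, so $\tr((I-P)M)\le\frac12+\frac14$. The ratio $\tr(PM_S)/w(S)\in[0,1]$ therefore has mean at least $1/4$. It is at least $1/8$ on a set of $\nu_0$-measure at least $1/8$.

By \eqref{eq:crude}, active clusters have $\omega_0/2\le w(S)\le\omega_0\sqrt N$ and $\ell\le\omega_0^2/(16\rho^2)\le\log|S|\le N$. Divide the clusters just selected into $O(\ell^2)$ dyadic classes according to these two quantities. Some class has measure at least $c/\ell^2$. Let $\nu$ be $\nu_0$ conditioned on it, and let $\omega,\kappa$ be the least values of $w(S),\log|S|$ in it. Then \eqref{eq:cluster} holds, the diameter bound following from $Q(S)>\omega_0$. Finally, $P(\E_\nu M_S)P$ has trace at most $2\omega$ and operator norm at most $C\ell^2\omega/n_0$. This gives \eqref{eq:flat}.
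\end{proof}

\begin{lemma}\label{lem:hard}
If $K_0$ also lies in the unit ball and satisfies \eqref{eq:hyp}, then alternative (B) is impossible.
\end{lemma}
\begin{proof}
Assume (B). Let $I_0=CN\ell$ be the bound in Lemma~\ref{lem:channel}(i), and set
\[
\alpha=\ell^{-6},\qquad \eta=\frac{\alpha^2\omega}{\ell},\qquad m=\Bigl\lfloor\frac{\alpha^2\omega^2}{\ell\delta^2\kappa}\Bigr\rfloor .
\]
Since $\kappa\le N$ and $\omega\ge\omega_0/2$, we have $m\ge1$. Substitution gives
\begin{equation}\label{eq:parameters}
\frac\eta\rho\ge\frac{\ell^6}2,\qquad \delta\sqrt{m\kappa}\le\frac{\alpha\omega}{\sqrt\ell},\qquad r\sqrt{\frac{I_0}m}\le C\omega\ell^{-14}=o(\eta).
\end{equation}
We construct a convex set $W$ and $m$ random points. Lemma~\ref{lem:channel} will expose a constant fraction of the points, while its information bound will show that it exposes only a fraction $o(1)$.

\emph{Step 1: the set $W$.} The Steiner point of a nonempty finite set $A$ is $s(A)=\E x_A(Z)\in\conv A$. For $S$ in the support of $\nu$, put
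\[
W_S=\conv\{s(A):A\subset S,\ w(A)\ge w(S)-\eta\},
\]
and let $W$ be the convex hull of all the $W_S$. For every $u$,
\begin{equation}\label{eq:cap}
A=\{x\in S:\ip{u,x}>\sigma_W(u)\}\ne\emptyset\quad\Longrightarrow\quad w(A)<w(S)-\eta,
\end{equation}
because $s(A)\notin W$ for this $A$.

For any $A$ used in defining $W_S$, and any $t>0$,
\[
\E\sigma_S(Z+tu)\ge\E\ip{Z+tu,x_A(Z)}\ge w(S)-\eta+t\ip{u,s(A)}.
\]
Maximize over $A$ and average over a standard Gaussian $u$. This gives
\[
t\,w(W_S)\le(\sqrt{1+t^2}-1)w(S)+\eta\le t^2\omega+\eta .
\]
Taking $t=\sqrt{\eta/\omega}$ and using (F1), we get
\begin{equation}\label{eq:thinW}
w(W)\le2\sqrt{\eta\omega}+C\rho\sqrt\ell=o(\alpha\omega).
\end{equation}

\emph{Step 2: weakly correlated points.} Draw $\mathbf S=(S_1,\dots,S_m)$ from $\nu^{\otimes m}$. Independently, draw independent standard Gaussian vectors $G,Z_1,\dots,Z_m$. Put
\[
B=(I-\alpha^2P)^{1/2},\qquad G_j=\alpha PG+BZ_j,\qquad x_j=x_{S_j}(G_j).
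\]
Each $G_j$ is standard Gaussian. Call $j$ \emph{good} if $\ip{PG,x_j}\ge\alpha\omega/32$.

The variable $\xi=\ip{PG_j,x_j}$ has mean $\E_\nu\tr(PM_S)\ge\omega/8$. Also $\xi\le\sigma_{PS_j}(G_j)$, so $\E\xi_+^2\le4\omega^2+\rho^2\le5\omega^2$ by (F1). Cauchy--Schwarz gives $\Prob(\xi\ge\omega/16)\ge1/1280$. The Gaussian vector $G-\alpha PG_j$ is independent of $(G_j,S_j)$ and has covariance at most $I$. Thus $\ip{PG,x_j}-\alpha\xi$ has second moment at most $\rho^2$. Since $\rho=o(\alpha\omega)$,
\begin{equation}\label{eq:good}
\Prob(j\text{ is good})\ge1/1280-o(1).
\end{equation}

\emph{Step 3: one direction separates all good points from $W$.} The union of the clusters has at most $e^{C\kappa}$ points. The convex hull of any $m$ of these points has a $(\delta/\sqrt D)$-net of size at most $e^{Cm\ell}$. The union $\mathcal Z$ of all these nets is deterministic, and $\log|\mathcal Z|\le Cm\kappa$. Let
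\[
Y=\{0\}\cup\{z-P_Wz:z\in\mathcal Z,\ \dist(z,W)\le(C_1+1)\delta\}.
\]
Then $w(Y)\le C\delta\sqrt{m\kappa}$. Every point $z$ in one of the hulls with $\dist(z,W)\le C_1\delta$ satisfies
\[
\ip{PG,z}\le\delta\norm G/\sqrt D+\sigma_Y(PG)+\sigma_W(PG).
\]
Apply Markov's inequality to the first two terms and (F1) to the third. By \eqref{eq:parameters} and \eqref{eq:thinW}, the right side is below $\alpha\omega/32$ with probability $1-o(1)$.

On this event, the convex hull of the good points, if nonempty, has distance greater than $C_1\delta$ from $W$. There is then a unit vector $g$ with $\ip{g,x_j}\ge\sigma_W(g)+C_1\delta$ for every good $j$. Choose such a $g$ as a function of the set of good points, and use a fixed unit vector when none exists. Apply Lemma~\ref{lem:channel} to $\Gamma K_0$, $W$ and $g$, using fresh randomness. By \eqref{eq:good}, the resulting list satisfies
\begin{equation}\label{eq:exposed}
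\Prob(\mathbf u\text{ exposes }x_j)\ge1/2560-o(1)\qquad\text{for every }j.
\end{equation}

\emph{Step 4: removing the dependence on the list.} The vector $(G,Z_1,\dots,Z_m)$ is independent of $\mathbf S$. By the chain rule and data processing, its mutual information with $(\mathbf S,\mathbf u)$ is at most $I(g;\mathbf u)\le I_0$. By (F4), there is a standard Gaussian $(G',Z_1',\dots,Z_m')$, independent of $(\mathbf S,\mathbf u)$, with
\begin{equation}\label{eq:coupling}
\E\norm{G-G'}^2+\sum_j\E\norm{Z_j-Z_j'}^2\le2I_0 .
\end{equation}
Put $G_j'=\alpha PG'+BZ_j'$ and $L_j=\sigma_{S_j}(G_j')-\ip{G_j',x_j}\ge0$. We claim that
\begin{equation}\label{eq:loss}
\frac1m\sum_j\E L_j=o(\eta).
\end{equation}
Write $\Delta=P(G-G')$ and $\bar x=m^{-1}\sum_jx_j$. Since $\E\sigma_{S_j}(G_j')=\E\ip{G_j,x_j}$,
\[
\frac1m\sum_j\E L_j=\alpha\E\ip{\Delta,\bar x}+\frac1m\sum_j\E\ip{B(Z_j-Z_j'),x_j}.
\]
We have $\E[Z_j-Z_j'\mid\mathbf S]=0$, so in the last sum we may subtract a fixed point of $S_j$ from $x_j$. By \eqref{eq:coupling}, that term is at most $r\sqrt{2I_0/m}$. The $x_j$ are independent given $(G,\mathbf S)$, so $\E\norm{\bar x-\E[\bar x\mid G,\mathbf S]}^2\le r^2/m$. Therefore
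\begin{equation}\label{eq:loss2}
\frac1m\sum_j\E L_j\le\alpha\E\ip{\Delta,\E[\bar x\mid G,\mathbf S]}+Cr\sqrt{I_0/m}.
\end{equation}

To bound the first term, we adapt the polynomial argument behind Pisier's estimate for the Gaussian projection \cite[Chapter~2]{pisier}. Given $\mathbf S$, define $f(y)=m^{-1}\sum_j\E_Zx_{S_j}(y+(I-P)Z)$ on the range of $P$. Let $f_k$ be its Hermite component of degree $k$. Mehler's formula gives, for $|t|\le1$,
\[
X_t:=\E_Zf(tPG+\sqrt{1-t^2}\,PZ)=\sum_{k\ge0}t^kf_k(PG).
\]
Here $X_\alpha=\E[\bar x\mid G,\mathbf S]$, and $f_1(y)=\bar My$ with $\bar M=m^{-1}\sum_jM_{S_j}$.

Write $p(t)=\E\ip{\Delta,X_t}=\sum_ka_kt^k$. Since $\E[\Delta\mid\mathbf S]=0$, we have $a_0=0$. Since $\norm f\le\rho\le\omega$, we have $|a_k|\le\omega\sqrt{2I_0}$. Independence of $G,S_1,\dots,S_m$, the bound $\norm{M_S}_F\le r$, and \eqref{eq:flat} give
\[
a_1^2\le2I_0\,\E\norm{P\bar MP}_F^2\le2I_0\bigl(C\ell^2\omega^2/n_0+r^2/m\bigr).
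\]
Moreover, $X_t\in m^{-1}\sum_j\conv S_j$. Thus $\pm\E\ip{PG,X_t}\le m^{-1}\sum_j\E\sigma_{S_j}(\pm PG)\le2\omega$, and the same holds with $G'$ in the first argument. It follows that $|p|\le4\omega$ on $[-1,1]$.

Truncate the series for $p$ at degree $\lceil2\ell\rceil$. Since $\sqrt{2I_0}\le e^\ell$, the remainder is at most $\omega t^2$ for $|t|\le1/2$. The truncated polynomial is bounded by $5\omega$ on that interval. Markov's inequality for polynomials, applied twice, bounds its second derivative there by $C\ell^4\omega$. Hence $|p(\alpha)|\le\alpha|a_1|+C\alpha^2\ell^4\omega$. The right side of \eqref{eq:loss2} is now at most
\[
C\alpha^2\ell\omega\sqrt{I_0/n_0}+C\alpha^3\ell^4\omega+Cr\sqrt{I_0/m}\le C\eta\ell^{-1/2}.
\]
This proves \eqref{eq:loss}.

\emph{Step 5: the contradiction.} Condition on $(\mathbf S,\mathbf u)$. The sets $A_{ij}=\{x\in S_j:\ip{u_i,x}>\sigma_W(u_i)\}$ are then fixed, and $G_j'$ is standard Gaussian. Fix $j$. By (F1), outside an event of probability $(N+2)e^{-\eta^2/(32\rho^2)}=o(1)$,
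\[
\sigma_{S_j}(G_j')\ge w(S_j)-\eta/4,\qquad \sigma_{A_{ij}}(G_j')\le w(A_{ij})+\eta/4
\]
for all nonempty $A_{ij}$. If these inequalities hold and $x_j$ is exposed, then \eqref{eq:cap} gives $L_j\ge\eta/2$. Markov's inequality and \eqref{eq:loss} yield $m^{-1}\sum_j\Prob(\mathbf u\text{ exposes }x_j)=o(1)$. This contradicts \eqref{eq:exposed}.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:structure}. Take $V_1$ from Lemma~\ref{lem:radius}, and let $K_0\subset P_{V_1^\perp}K$ be a finite $\delta$-net. By Lemmas~\ref{lem:position} and~\ref{lem:hard}, alternative (A) holds. Set $V=V_1+V_2$ and $F'=P_{V^\perp}(F\cup(-F))$. Then
\[
\dim V\le CN\ell^7,\qquad w(F')\le2w(P_{V^\perp}F)+\rho\le C\delta\sqrt N\ell^{22}.
\]
For $x$ in the original set $K$, the initial projection and the net each contribute an error of at most $\delta$. Hence $\dist(P_{V^\perp}x,F')\le2\delta+C\delta\ell^{21}$. These bounds give $(N\ell^8,\delta\ell^{22})$-thinness. \qed

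\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

Consider one block and omit its index. For $g\in E$, a standard Gaussian $z\in E$, and $\hat g=\ip{g,z}z$, we claim that
\begin{equation}\label{eq:mirror}
\E\Phi(\theta-t\hat g)\le\Phi(\theta)-t\ip{g,\nabla\Phi(\theta)}+2t^2\norm g^2w/\tau .
\end{equation}
For $g\ne0$, write $\hat g=\xi^2g+\xi\norm g z_\perp$, where $\xi\sim N(0,1)$ and $z_\perp$ is an independent standard Gaussian in $g^\perp$. Condition on $\xi$, and put $\theta'=\theta-t\xi^2g$ and $b=t\xi\norm g$. Restore the missing Gaussian coordinate by Jensen's inequality, and then use subadditivity of $\sigma_F$:
\[
\E\Phi(\theta'-bz_\perp)\le\E\sigma_F(\theta'+\sqrt{\tau^2+b^2}\,Z)\le\Phi(\theta')+\frac{b^2w}{2\tau}.
\]
By \eqref{eq:hessian}, $\Phi(\theta')\le\Phi(\theta)-t\xi^2\ip{g,\nabla\Phi(\theta)}+t^2\xi^4\norm g^2w/(2\tau)$. Averaging over $\xi$ proves \eqref{eq:mirror}.

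Let $h^\circ$ be the point of $\sum_j\conv F_j$ nearest to $h^\star$, and put $r=\norm{h^\circ-h^\star}$. With $A_t=t(t+1)/2$, define
\[
\mathcal L_t=A_t\bigl(\risk(h_t)-\risk(h^\circ)\bigr)+\sum_j\bigl(\Phi_j(\theta_{t,j})-\ip{\theta_{t,j},h^\circ}\bigr).
\]
Each term in the sum is nonnegative, and $\mathcal L_0\le\sum_j\tau_jw_j$.

Condition on the first $t-1$ steps, and write $g=\nabla\risk(x_t)$ and $g_j=P_{E_j}g$. Since $\E\hat g_j=g_j$ and $\E\norm{\hat g_j}^2=(n_j+2)\norm{g_j}^2$, smoothness gives
\[
\E\risk(h_t)\le\risk(x_t)-\sum_j\frac{\norm{g_j}^2}{2(n_j+2)}.
\]
Convexity and the definition of $x_t$ give $A_{t-1}(\risk(x_t)-\risk(h_{t-1}))\le t\ip{g,u_t-x_t}$. Convexity and smoothness, with $\norm{\nabla\risk(h^\circ)}\le r$, give
\[
\risk(x_t)-\risk(h^\circ)\le\ip{g,x_t-h^\circ}-\tfrac12\norm{g-\nabla\risk(h^\circ)}^2\le\ip{g,x_t-h^\circ}-\tfrac14\norm g^2+\tfrac12r^2 .
\]
When these inequalities are combined with \eqref{eq:mirror}, the linear terms cancel:
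\[
\E\mathcal L_t-\mathcal L_{t-1}\le\frac{tr^2}2+\sum_j\norm{g_j}^2\Bigl(\frac{t^2}{4\min\{n_j+2,T\}}-\frac{A_t}{2(n_j+2)}-\frac t4\Bigr)\le\frac{tr^2}2 .
\]
Sum over $t$, divide by $A_T\ge T^2/2$, and use $\risk(h^\circ)-\risk(h^\star)\le r^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:principle}}\label{app:principle}

\paragraph{Part (a)} The output $0$ has error at most $1/2$, so we may assume $N\ge4$. Let $M^2$ be the expression in parentheses in the statement. Put $\Lambda=\ell^{22}$ and $J=\lfloor\log_2N\rfloor$. For $0\le j\le J$, apply Theorem~\ref{thm:structure} with $2^j$ in place of $N$ and $\delta=\min\{1,M2^{-j}\}\ge1/N$. It shows that $\aco K$ is $(2^j\Lambda,\Lambda M2^{-j})$-thin. Denote the corresponding subspace and set by $V_j$ and $F_j'$.

Let $U_j=V_0+\dots+V_j$, with $U_{-1}=\{0\}$. Use the blocks
\[
E_j=U_j\cap U_{j-1}^\perp,\qquad F_j=P_{E_j}\aco K\qquad(0\le j\le J),
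\]
together with $F_{J+1}=P_{U_J^\perp}F_J'$ and $E_{J+1}=\spann F_{J+1}$.

For $j\le J$, we have $n_j\le2^j\Lambda$. If $1\le j\le J$, then $E_j\perp V_{j-1}$, so $F_j$ lies within $\Lambda M2^{1-j}$ of $P_{E_j}\conv F_{j-1}'$. Hence
\[
w(F_j)\le w(F_{j-1}')+\Lambda M2^{1-j}\sqrt{n_j}\le4\Lambda^{3/2}M2^{-j/2}.
\]
The final bound also holds for $j=0$, since $w(F_0)\le\sqrt\Lambda$, and for $j=J+1$, since $w(F_{J+1})\le w(F_J')$. Take it as $w_j$. Every point of $\aco K$ is within $2\Lambda M/N$ of $\sum_j\conv F_j$.

Run Algorithm~\ref{alg} with $T=\lfloor N/(J+2)\rfloor$. Each term $\min\{n_j+2,T\}w_j^2$ is at most $C\Lambda^4M^2$. Theorem~\ref{thm:algorithm} bounds the error by $C\Lambda^4(J+2)^3M^2/N^2$, as required.

\paragraph{Part (b)} By Theorem~\ref{thm:structure}, it suffices to prove the following. If $\aco K$ is $(n,\delta)$-thin, with $n\ge1$ and $\delta\le1$, and $\lambda=C_0+\log(n/\delta)$, then $Cn^2\lambda^5$ queries give error at most $19\delta^2$. The case $\delta>1$ needs no queries.

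We use the classical center-of-gravity method \cite{nemirovski} with a Gaussian measure. Let $V,F$ witness thinness, and put $E=V+\spann F$. Since $F$ is symmetric, its points have norm at most $2w(F)\le2\delta\sqrt n$. Let $\mu$ be the centered Gaussian measure on $E$ with variance $1$ on $V$ and $\delta^2/\lambda^2$ on $E\cap V^\perp$. Set $T=\lceil n\lambda^3\rceil$ and $m=\lceil n\lambda^2\rceil$.

At step $t\le T$, let $z_t$ be the mean of $\mu$ conditioned on all previous cuts. Write $g=P_E\nabla\risk(z_t)$. Query at $z_t$ along a basis of $V$, along $z_t$, and along independent standard Gaussian vectors $\xi_1,\dots,\xi_m\in E$. Put
\[
\hat g=\frac1m\sum_i\ip{g,\xi_i}\xi_i,\qquad q=\Bigl(\frac1m\sum_i\ip{g,\xi_i}^2\Bigr)^{1/2}.
\]
Let $\tilde g_t\in E$ be the vector of least norm satisfying
\[
P_V\tilde g_t=P_Vg,\qquad \ip{\tilde g_t,z_t}=\ip{g,z_t},\qquad \sigma_F(\tilde g_t-\hat g)\le\delta q .
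\]
Add the cut $\ip{\tilde g_t,x-z_t}\le0$. Stop early if $\tilde g_t$ is zero or does not exist. Return the queried point of least risk. Since $z_1=0$, the error is always at most $1/2$.

For $g\ne0$, we can write $\hat g=q^2g/\norm g^2+q\zeta/\sqrt m$, where $\zeta$ is standard Gaussian in $E\cap g^\perp$. By chi-squared concentration and (F1), with probability at least $1-Ce^{-5\lambda}$,
\[
\bigl|q^2/\norm g^2-1\bigr|\le C\sqrt{\lambda/m},\qquad \sigma_F(\zeta)\le C\delta\sqrt{n\lambda}.
\]
These imply $\norm g/2\le q\le2\norm g$ and $\sigma_F(\hat g-g)\le\delta\norm g/2$. The vector $g$ is then feasible, so
\begin{equation}\label{eq:estimate}
\norm{\tilde g_t}\le\norm g,\qquad \sigma_F(\tilde g_t-g)\le4\delta\norm g .
\end{equation}
This is also true when $g=0$. With probability at least $1-\delta^2$, it holds at every step.

Suppose that it does, and that every queried $z_t$ has error at least $18\delta^2$. Choose $y\in\conv F$ such that $h^\circ=P_Vh^\star+y$ is within $\delta$ of a minimizer $h^\star\in\aco K$. Convexity and smoothness give
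\[
\ip{\nabla\risk(z_t),z_t-h^\star}\ge18\delta^2+\tfrac12\norm{\nabla\risk(z_t)}^2\ge6\delta\norm{\nabla\risk(z_t)}>0 .
\]
Thus $g\ne0$ and $\ip{g,z_t-h^\circ}\ge5\delta\norm g$. By \eqref{eq:estimate}, $\ip{\tilde g_t,z_t-h^\circ}\ge\delta\norm g>0$. The method therefore does not stop early, and its cuts retain $h^\circ+A$, where
\[
A=\{x\in E:|\ip{\tilde g_t,x}|\le\delta\norm{\tilde g_t}\text{ for all }t\le T\}.
\]

For $x\sim\mu$, the event $\norm{P_Vx}\le\delta/2$ has probability at least $e^{-Cn\lambda}$. Independently, $|\ip{\tilde g_t,P_{V^\perp}x}|\le\delta\norm{\tilde g_t}/2$ for all $t$ with probability at least $1-2Te^{-\lambda^2/8}\ge1/2$. Since $A$ is symmetric, the formula for a shifted Gaussian density and Jensen's inequality give
\[
\mu(h^\circ+A)\ge e^{-(1+4n\lambda^2)/2}\mu(A)\ge e^{-Cn\lambda^2}.
\]
By (F5), however, the retained set has measure at most $(1-1/e)^T\le e^{-cn\lambda^3}$. This is a contradiction for large $C_0$. The expected error is therefore at most $19\delta^2$, and the number of queries is at most $T(n+1+m)\le Cn^2\lambda^5$. \qed

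\end{document}
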